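# When Episodic Memory Finds the Optimal Learning Rate Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays a quadratic cost for its learning rate should set that rate from the gap between its current and final performance. Njaradi et al. (2026) derived this rule for a known task and proposed recalling the final performance from earlier episodes. But those episodes were themselves driven by forecasts, so an accurate forecast may be merely self-fulfilling. We ask when this loop reaches the optimum.

We consider undiscounted episodes of length $T$ and effort cost $\beta\mu^2$. Tasks follow any distribution over uniformly bounded, uniformly Lipschitz, nondecreasing learning curves, observed without noise as they are traversed. We show that every Bayes-optimal policy follows the rule with a calibrated forecast. Our main result is a converse. If some learning occurs passively, and the curves have second derivative at most $\kappa$ with $\kappa T^2<\pi^2\beta/2$, then exactly one policy is calibrated, and it is optimal. Convex losses meet the curvature condition at every horizon. Under the same conditions and with independent tasks, a memory that averages matching episodes on a slowly refined grid converges almost surely to the Bayes-optimal reward, without exploratory episodes.

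The constant $\pi^2/2$ is sharp. Calibrated but suboptimal policies also arise without passive learning, or with delayed feedback. Under the curvature condition, an optimism bias $\varepsilon$ can replace passive learning at a long-run loss of $O(\sqrt\varepsilon)$.

---

A student starting a new language has to decide how hard to work before knowing how far the work will take her. She can think back to earlier courses that began in the same way. If they ended with modest progress, she expects modest progress, invests accordingly, and is proved right. Her record shows that she predicts herself well. It does not obviously show whether she should have tried harder.

Optimal learning schedules have mostly been computed for known learning dynamics (Carrasco-Davis et al., 2024; Mignacco and Mori, 2025; Bordelon and Mori, 2026). Njaradi et al. (2026) found that much less knowledge is needed when cumulative performance is traded against effort. Their optimal rate depends on the future through a single number, the final performance under the optimal schedule. They estimated this number by averaging similar remembered episodes, and their simulations show the forecast error shrinking with experience. However, the rule was derived without uncertainty, and memory contains the outcomes of the schedules actually used, which need not be optimal.

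Work in other fields gives reason for caution. Adaptive controllers and strategic agents can settle on beliefs that their own behaviour never refutes (Borkar and Varaiya, 1979; Fudenberg and Levine, 1993). Kaji et al. (2026) show that such failures are generic for smooth decision rules in a correctly specified regression model. So when does a learner that predicts itself accurately also learn at the right speed?

In this paper, we pose the scheduling problem for an unknown task (Section 1) and show that the closed-loop rule remains exact under uncertainty (Section 2.1). We give a sharp condition under which accurate forecasts force optimal behaviour (Section 2.2), and prove that a simple episodic memory then finds the optimum (Section 2.3). We construct traps that appear when the assumptions are dropped, and show how optimism removes one of them (Section 2.4). We then discuss implications and related work (Section 3). All proofs are in the Methods (Section 4).

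## 1 Learning Effort on an Unknown Task

Following Njaradi et al. (2026), the agent's weights obey the gradient flow
$$\dot{\mathbf w}=(\alpha+\mu(t))\,\nabla P(\mathbf w).$$
The *passive rate* $\alpha\ge0$ is free, and the effort $\mu(t)\ge0$ costs $\beta\mu^2$ per unit time, with $\beta>0$. Their main formula has $\alpha=0$, and their displayed memory simulations have $\alpha>0$.

Call $M(t)=\int_0^t(\alpha+\mu)\,dt'$ the accumulated *practice*. Performance at time $t$ is $P(t)=p_{M(t)}$, where the *learning curve* $p_m$ is the performance after training at unit rate for time $m$. The task and architecture matter only through this curve.

The curve is drawn from a distribution $Q$. Throughout, we assume that $p_0=0$ and that $p$ is nondecreasing, bounded by $B$ and $G$-Lipschitz, for constants $B$ and $G$. We say that it has *curvature at most* $\kappa\ge0$ if $p_m-\kappa m^2/2$ is concave. For a smooth loss,
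$$p'=\|\nabla P\|^2,\qquad p''=2\,\nabla P^\top\nabla^2P\,\nabla P .$$
Thus $\kappa=0$ works for convex losses, and $\kappa=2\ell G$ works if the loss Hessian has no eigenvalue below $-\ell\le 0$.

The agent sees only the part of the curve that it has traversed. Let $(\mathcal F_m)$ be the completed, right-continuous filtration generated by $p$. A *policy* is an absolutely continuous process $M$ with $M(0)=0$ and $\dot M\ge\alpha$, such that each $M(t)$ is a stopping time. In words, whether the agent has passed practice $m$ by time $t$ depends only on the curve up to $m$. The expected reward and the Bayes-optimal reward are
$$J(M)=\mathbb E\int_0^T\big(P(t)-\beta\mu(t)^2\big)\,dt,\qquad V=\sup_M J(M).$$

Given a forecast $\hat P(t)$ of final performance, the rule of Njaradi et al. is
$$\alpha+\mu(t)=\sqrt{\alpha^2+\big(\hat P(t)-P(t)\big)^+/\beta},\tag{1}$$
where the positive part switches effort off once the forecast is exceeded. We call a policy **calibrated** if it satisfies (1), almost surely for almost every $t$, with
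$$\hat P(t)=\mathbb E\big[P(T)\mid\mathcal F_{M(t)}\big].\tag{2}$$
Here $P(T)$ is that same policy's final performance. Calibration makes no comparison with any other way of behaving.

## 2 Results

We first show that optimality implies calibration. We then prove the converse, which is what allows an agent to find the optimum from its own memories.

### 2.1 The closed-loop rule under uncertainty

An agent that expects to stop at practice $\sigma$, a stopping time, uses at practice $m$ the rate
$$\nu^\sigma_m=\sqrt{\alpha^2+x^\sigma_m/\beta},\qquad x^\sigma_m=\big(\mathbb E[p_\sigma\mid\mathcal F_m]-p_m\big)^+.\tag{3}$$
For $\alpha>0$, let $M^\sigma$ be the policy that uses these rates. The *successor* of a policy with final practice $\tau=M(T)$ is $M^\tau$. It describes an agent with an unlimited memory of episodes run under $M$.

**Theorem 1.** *No curvature bound is assumed.*

*(a) For every $\alpha\ge0$, an optimal policy exists, and every optimal policy is calibrated.*

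*(b) For $\alpha>0$, every policy with finite $J(M)$ and final practice $\tau$ satisfies*
$$J(M^\tau)\ \ge\ J(M)+\beta\,\mathbb E\int_0^T\big(\dot M(t)-\nu^\tau_{M(t)}\big)^2dt .$$

Practising faster also reveals the task sooner, so one might expect an extra term for the value of information. Part (a) shows that the conditional mean (2) already accounts for it. Part (b) shows that recalling one's outcomes and applying the rule strictly improves any uncalibrated policy of finite reward.

### 2.2 When accurate forecasts imply optimal effort

Improvement stops at any calibrated policy, so we need to know how many there are. Let $\bar\nu=\sqrt{\alpha^2+B/\beta}$ and $L=\bar\nu T$. These bound the rate and the final practice under (3).

**Theorem 2.** *Suppose that $\alpha>0$ and that the curves have curvature at most $\kappa$, where*
$$\kappa T^2<\frac{\pi^2}{2}\,\beta.\tag{4}$$
*Then exactly one policy is calibrated, and it is the unique optimal policy.*

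*Let $\tau^*$ be its final practice, and let $\tau_k$ be the final practice of the $k$-th successor of any policy. Then $\|\tau_{k+1}-\tau^*\|_{L^4(Q)}\le L\rho^k$, where $\rho<1$ depends only on $\alpha,\beta,T,B,G,\kappa$.*

For a known curve, (4) is the classical condition under which Wirtinger's inequality makes the objective strictly concave. That argument is unavailable under uncertainty. The average of two policies is generally not a policy, because it uses information from parts of the curve it has not yet reached. Theorem 2 shows that the threshold is nevertheless unchanged, for every task distribution.

The theorem also lets us verify solutions without solving a Bellman equation. Suppose that progress is linear until it stops at an unknown point, $p_m=G\min(m,Z)$. Let $Z$ be exponential with rate $\lambda$, capped at $\theta T$, where $\theta^2=\alpha^2+G/(\lambda\beta)$ and $\alpha>0$. The optimal policy is
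$$\alpha+\mu(t)=\theta\tanh\!\Big(\tfrac12\lambda\theta\,(T-t)+\operatorname{artanh}\frac\alpha\theta\Big)\tag{5}$$
until progress stops, and $\mu=0$ afterwards. Far from the deadline, this agent holds its effort nearly constant for as long as it keeps improving.

### 2.3 Reaching the optimum through episodic memory

We now consider an agent that does not know $Q$. It faces independent tasks drawn from $Q$, starts with an empty memory, and stores the part of each curve that it traverses.

At *resolution* $k$, there is a checkpoint at every multiple of $2^{-k}$ in practice. At each checkpoint, performance is read and rounded down to a multiple of $2^{-k}$. The *record* is the list of readings so far. Episode $n$ uses resolution $k_n$, where $(k_n)$ is any nondecreasing, unbounded sequence of nonnegative integers with $k_n2^{k_n}=o(\log n)$.

At each checkpoint of episode $n$, the **memory learner** does the following.

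1. It recalls the earlier episodes that reached this checkpoint with the same record at resolution $k_n$.
2. If there are at least $n^{3/4}$ of them, it sets $\hat P$ to their mean final performance. Otherwise it sets $\hat P$ to the current reading.
3. Until the next checkpoint it uses the rate (1), with the current reading in place of $P(t)$.

This is the similarity-weighted average of Njaradi et al., with their Gaussian kernel in time replaced by a partition in practice. Partition estimates are standard in nonparametric regression (Györfi et al., 2002). The difficulty here is that the responses being averaged are produced by the earlier estimates.

**Theorem 3.** *Under the assumptions of Theorem 2, let $M_n$ be the memory learner's policy in episode $n$. Then $J(M_n)\to V$ almost surely, where $J(M_n)$ is the expected reward on a fresh task given the memory.*

The learner never compares the rewards of two schedules and never runs an exploratory episode.

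Suppose in addition that the curves are real-analytic, as in linear or logistic regression. Any initial segment then determines the whole curve, so the calibrated policy is calibrated on each task separately. Theorem 2, applied to a single curve, shows that it is optimal on that task. In this case memory attains the reward of an agent that is told each task in advance.

### 2.4 Self-fulfilling traps and optimism

Passive learning, the curvature bound and prompt feedback are each needed.

**Theorem 4.**

*(a) No passive learning. Let $\alpha=0$. An agent that follows (1), with $\hat P$ a weighted average of stored final performances, never exceeds the best final performance in its initial memory. On a single concave curve, every nonnegative level below the optimal final performance is the final performance of a calibrated, suboptimal policy.*

*(b) Too much curvature. Let $\alpha>0$ and $\kappa T^2>\pi^2\beta/2$. For every $R$, there is a single gradient-flow task of curvature at most $\kappa$ on which some calibrated policy earns less than $V-R$. The memory learner also earns less than $V-R$ in every episode.*

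*(c) Delayed feedback. Let $\alpha>0$. Suppose that performance is hidden until a sufficiently large fixed amount of practice, and define calibration using the gap $\mathbb E[P(T)-P(t)\mid\mathcal F_{M(t)}]$ for this reduced information. For every $R$, there is a distribution on two concave curves with a calibrated policy that earns less than $V-R$.*

*In (b) and (c), the bounds $B$ and $G$ depend on $R$.*

In (a), the agent stops as soon as it meets its forecast, so it can never discover that the forecast was too low. A small bias repairs this.

**Corollary 5.** *Let $\alpha=0$, assume (4), and fix $\varepsilon>0$. Let the memory learner use $\mu=\sqrt{(\hat P+\varepsilon-P)/\beta}$, where $P$ is the current reading, and pay the full cost $\beta\mu^2$. Then, almost surely,*
$$\liminf_n J(M_n)\ \ge\ V-2T\sqrt{\varepsilon(B+\varepsilon)} .$$

## 3 Discussion

With passive learning and prompt feedback, and below the threshold (4), predicting oneself accurately is equivalent to allocating effort optimally. Outside this regime, the two can be far apart.

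### Accurate beliefs and self-efficacy

Njaradi et al. interpret the forecast gap as self-efficacy, and report qualitatively similar memory simulations with and without passive learning. Theorem 4(a) shows that a small forecast error cannot establish optimality in the second case, since an agent can predict perfectly while doing almost nothing.

Corollary 5 supports Bandura's (1986) suggestion that the most useful efficacy beliefs slightly exceed actual ability. In Bénabou and Tirole (2002), confidence is valuable because it offsets present bias. Our agent has no present bias. Optimism helps because it allows outcomes to exceed what memory predicts.

### Speed control and self-confirming beliefs

Economists have long studied how fast to work under convex costs and uncertainty (Grossman and Shapiro, 1986; Moscarini and Smith, 2001; Urgun and Yariv, 2024). Moscarini and Smith equate $\mu C'(\mu)-C(\mu)$, for an effort cost $C$, with the cost of delay. Theorem 1(a) is a finite-horizon, non-Markov form of this principle. Theorem 1(b) is in the spirit of policy improvement (Howard, 1960).

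The main new step is the sufficiency of calibration. It makes exploration unnecessary, whereas standard convergence results for Monte Carlo policy iteration start trajectories from every state (Tsitsiklis, 2002). The argument that squeezes an adaptive process between extreme fixed points follows Milgrom and Roberts (1990). The use of optimism to escape self-confirming estimates goes back to Kumar and Becker (1982).

### Scope and limitations

We assume quadratic costs, no discounting and noiseless feedback. Theorem 3 gives no finite-sample rate and does not cover a Gaussian kernel of fixed width. We do not settle the case of equality in (4). Deep networks with abrupt transitions can violate (4) at long horizons. Theorem 1 still applies to them, and Theorem 4(b) shows that traps are then possible, though it does not say that every such network has one.

### Closing remarks

Under the conditions above, an agent can learn how hard to work simply by remembering how similar episodes ended. It must, however, keep learning a little after it has met its own expectations.

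## 4 Methods

In Sections 4.1–4.5, we divide performance and reward by $2\beta$, so that $\beta=\frac12$. Condition (4) becomes $\omega T<\pi/2$, where $\omega=\sqrt\kappa$. Martingales are taken right-continuous.

For a finite stopping time $\sigma$, put $Y_m=\mathbb E[p_\sigma\mid\mathcal F_m]$. Considering the events $\{m<\sigma\}$ and $\{m\ge\sigma\}$ separately gives
$$x^\sigma_m=Y_m-p_{m\wedge\sigma}.$$
In particular, $\nu^\sigma_m=\alpha$ for $m\ge\sigma$.

### 4.1 Deriving the rule under uncertainty

**Existence.** Let $\mathcal R(M)\le BT$ be the reward along one path, with $\mathcal R=-\infty$ for inadmissible paths. A lower bound on $\mathcal R$ bounds $\dot M$ in $L^2$. By weak compactness, $\mathcal R$ is therefore upper semicontinuous under pointwise convergence.

The maximum and minimum of two policies are policies, and
$$\mathcal R(M\vee M')+\mathcal R(M\wedge M')=\mathcal R(M)+\mathcal R(M').$$
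Hence $V-J(M\vee M')\le (V-J(M))+(V-J(M'))$.

Choose policies $M_j$ with $J(M_j)\ge V-2^{-j}$. Then $J(M_j\vee\dots\vee M_k)\ge V-2^{1-j}$. Let $k\to\infty$ and then $j\to\infty$. Monotone limits of stopping times are stopping times, so the reverse Fatou lemma shows that $\limsup_jM_j$ is an optimal policy.

**An identity for the reward.** If $\nu^2=\alpha^2+2x$, then for every $v$,
$$x+\tfrac12(v-\alpha)^2=v(\nu-\alpha)+\tfrac12(v-\nu)^2.\tag{6}$$
Let $J(M)$ be finite, so that $\tau=M(T)$ is integrable, and put
$$W=\mathbb E\Big[Tp_\tau-\int_0^\tau(\nu^\tau_m-\alpha)\,dm\Big].$$
Optional sampling gives $x^\tau_{M(t)}=\mathbb E[P(T)-P(t)\mid\mathcal F_{M(t)}]$. Apply (6) with $v=\dot M$ and substitute $m=M(t)$:
$$J(M)=\mathbb E\Big[Tp_\tau-\int_0^T\big(x^\tau_{M(t)}+\tfrac12\mu^2\big)dt\Big]
=W-\tfrac12\,\mathbb E\int_0^T\big(\dot M-\nu^\tau_{M(t)}\big)^2dt.\tag{7}$$

**A competing policy.** Take $\eta\ge0$ with $\alpha+\eta>0$. Let $M'$ use the rate $v_m=\nu^\tau_m+\eta$ for $m<\tau$, and the rate $\alpha$ afterwards. Continued past the deadline if necessary, it reaches $\tau$ at time $t_1=\int_0^\tau dm/v_m$.

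The quantity $p_\tau-p_{M'(t)}+\frac12(\dot M'-\alpha)^2$ is nonnegative before $t_1$ and nonpositive afterwards. Its integral over $[0,T]$ is therefore at most its integral over $[0,t_1]$. This gives
$$J(M')\ge\mathbb E\Big[Tp_\tau-\int_0^\tau\frac{p_\tau-p_m+\frac12(v_m-\alpha)^2}{v_m}\,dm\Big].$$
Since $\mathbf 1_{m<\tau}/v_m$ is $\mathcal F_m$-measurable, we may replace $p_\tau-p_m$ by $x^\tau_m$. Then (6) and $v_m\ge\eta$ give
$$J(M')\ge W-\tfrac12\eta\,\mathbb E\tau .$$

Letting $\eta\to0$ shows that $V\ge W$. For optimal $M$, the last term of (7) must then vanish, which is calibration. If $\alpha>0$, we may take $\eta=0$. Then $M'=M^\tau$, and (7) gives part (b). This proves Theorem 1. ∎

### 4.2 Comparing two forecasts

In this and the next two subsections, assume $\alpha>0$ and (4). Let $\Phi\sigma\le L$ be the final practice of $M^\sigma$, so that
$$\int_0^{\Phi\sigma}\frac{dm}{\nu^\sigma_m}=T .$$
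If $\sigma\ge\tilde\sigma$, then $\nu^\sigma\ge\nu^{\tilde\sigma}$, and so $\Phi\sigma\ge\Phi\tilde\sigma$.

The next lemma says that two ordered forecasts can lead to different outcomes only if the higher one is sometimes missed or the lower one is sometimes exceeded.

**Lemma 6.** *There is a constant $K>0$, depending only on $\alpha,T,B,G,\kappa$, such that all stopping times $\tilde\sigma\le\sigma\le L$ satisfy*
$$\|\Phi\sigma-\Phi\tilde\sigma\|_4\le K\|e\|_4,\qquad e=(\sigma-\Phi\sigma)^++(\Phi\tilde\sigma-\tilde\sigma)^+ .$$

*Proof.* Write $\nu=\nu^\sigma$, $\tau=\Phi\sigma$ and $q_m=p_{m\wedge\sigma}$. Let
$$s_m=\Big(T-\int_0^m\frac{du}{\nu_u}\Big)^+$$
be the time remaining at practice $m$. Tildes denote the same objects for $\tilde\sigma$, so $s\ge\tilde s$.

Let $g$ be the right derivative of $p$. It is adapted and right-continuous, has at most countably many jumps, and satisfies $0\le g\le G$. The curvature bound gives $g_u\le g_m+\kappa(u-m)$ for $u\ge m$.

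Put $c(s)=\cos\omega s$ and $S(s)=\int_0^sc$. On $[0,T]$, we have $c\ge c(T)>0$, $S$ is increasing, and $c'=-\kappa S$. Define
$$D_m=\big[\nu_mc(s_m)-g_mS(s_m)\big]-\big[\tilde\nu_mc(\tilde s_m)-g_mS(\tilde s_m)\big].$$
As in Sturm comparison, each bracket is the final velocity of a harmonic oscillator of frequency $\omega$. At $m=L$, both rates equal $\alpha$ and both remaining times vanish, so $D_L=0$.

**Step 1: convexity in the forecasts.** Regard $\Psi=(D^+)^2$ as a function of $(Y,\tilde Y,q,\tilde q,s,\tilde s,g)$, using $\nu=\sqrt{\alpha^2+2(Y-q)}$ and likewise for $\tilde\nu$. The domain is $Y\ge q$, $\tilde Y\ge\tilde q$, $0\le\tilde s\le s\le T$ and $g\ge0$. There $\Psi$ is nonincreasing in $g$, and it is continuously differentiable because $\alpha>0$.

We claim that $\Psi$ is jointly convex in $(Y,\tilde Y)$. Let $A=g\,(S(s)-S(\tilde s))\ge0$, and set
$$a=c(s)^2\nu^2,\qquad b=c(\tilde s)^2\tilde\nu^2+2Ac(\tilde s)\tilde\nu+A^2 .$$
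Then $a$ is affine in $Y$ and $b$ is concave in $\tilde Y$. Moreover,
$$\Psi=\big((\sqrt a-\sqrt b)^+\big)^2=\sup_{0\le r<1}\Big(ra-\frac r{1-r}\,b\Big).$$
This is a supremum of convex functions, which proves the claim. It is a one-sided form of the joint convexity of the squared Hellinger distance.

**Step 2: working back from the end.** Partition $[m,L]$ by deterministic points $m_i$. Pass from the state at $m_i$ to the state at $m_{i+1}$ in three moves.

1. Update $(Y,\tilde Y)$. By Step 1 and Jensen's inequality, the conditional expected change of $\Psi$ is nonnegative.
2. Move $q,\tilde q,s,\tilde s$ along their Lipschitz paths, while increasing $g$ from $g_{m_i}$ at rate $\kappa$.
3. Lower $g$ to $g_{m_{i+1}}$. This cannot decrease $\Psi$.

All intermediate states lie in the domain, since $Y_{m_{i+1}}\ge q_{m_{i+1}}\ge q_u$ for $u\le m_{i+1}$, and similarly with tildes.

The change in the second move is the integral of a uniformly bounded derivative. As the mesh tends to zero, the point where this derivative is evaluated converges to the true state at $u$, for almost every $u$. Dominated convergence and $D_L=0$ give
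$$0\ \ge\ (D_m^+)^2+\mathbb E\Big[\int_m^L2D_u^+\,(\delta_u-\tilde\delta_u)\,du\ \Big|\ \mathcal F_m\Big].\tag{8}$$
Here $\delta$ is the derivative of $\nu c(s)-gS(s)$ with $Y$ frozen, $q'=g\mathbf 1_{u<\sigma}$, $s'=-\mathbf 1_{u<\tau}/\nu$ and $g'=\kappa$. Explicitly,
$$\delta_u=-\frac{gc}{\nu}\mathbf 1_{u<\sigma}+\kappa S\,\mathbf 1_{u<\tau}-\kappa S+\frac{gc}\nu\mathbf 1_{u<\tau}
=\frac{gc}{\nu}\big(\mathbf 1_{u<\tau}-\mathbf 1_{u<\sigma}\big),$$
because $S(s_u)=0$ for $u\ge\tau$. Therefore
$$\delta_u-\tilde\delta_u\ge-\frac G\alpha\big(\mathbf 1_{\tau\le u<\sigma}+\mathbf 1_{\tilde\sigma\le u<\tilde\tau}\big).$$

Let $d=\sup_{m\le L}D_m^+$, which is bounded. Then (8) yields
$$(D_m^+)^2\le\frac{2G}\alpha\,\mathbb E[d\,e\mid\mathcal F_m].$$
By right-continuity, this holds for all $m$ simultaneously. Doob's $L^2$ maximal inequality and Cauchy–Schwarz give $\|d\|_4^2\le(4G/\alpha)\|d\|_4\|e\|_4$. Hence
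$$\|d\|_4\le(4G/\alpha)\,\|e\|_4.\tag{9}$$

**Step 3: working forward from the start.** Let $\Delta=s-\tilde s\ge0$, so that $\Delta_0=0$. The definition of $D$ gives
$$(\nu-\tilde\nu)\,c(s)=D+\tilde\nu\big(c(\tilde s)-c(s)\big)+g\big(S(s)-S(\tilde s)\big)\le d+(\omega\bar\nu+G)\Delta .$$
For almost every $m<\tilde\tau$, it follows that
$$\Delta'=\frac{\nu-\tilde\nu}{\nu\tilde\nu}\le\frac{d+(\omega\bar\nu+G)\Delta}{\alpha^2c(T)} .$$
Gronwall's inequality on $[0,\tilde\tau]\subset[0,L]$ gives $\Delta_{\tilde\tau}\le K_1d$, with $K_1$ depending only on the stated parameters. At practice $\tilde\tau$, the faster agent has time $\Delta_{\tilde\tau}$ left. Thus $\tau-\tilde\tau\le\bar\nu K_1d$, and (9) completes the proof. ∎

### 4.3 Uniqueness and geometric convergence

Let $l_k=\Phi^k0$ and $u_k=\Phi^kL$. Since $\Phi$ is monotone with values in $[0,L]$, the sequence $l_k$ increases, $u_k$ decreases, and $z_k=u_k-l_k\ge0$.

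Apply Lemma 6 to $l_k\le u_k$. Here $e=z_k-z_{k+1}$, so $\|z_{k+1}\|_4\le K\|z_k-z_{k+1}\|_4$. Consequently,
$$\|z_k\|_4^4\ge\|z_{k+1}\|_4^4+\|z_k-z_{k+1}\|_4^4\ge(1+K^{-4})\,\|z_{k+1}\|_4^4 .$$
Thus $\|z_k\|_4\le L\rho^k$, where $\rho=(1+K^{-4})^{-1/4}$.

The common limit $\tau^*$ of $l_k$ and $u_k$ is a stopping time. It satisfies $l_{k+1}\le\Phi\tau^*\le u_{k+1}$ for all $k$, so it is a fixed point. Every stopping time $\sigma\le L$ satisfies $l_k\le\Phi^k\sigma\le u_k$. This gives uniqueness of the fixed point. Taking $\sigma=\tau_1$ gives the stated rate.

A calibrated policy with final practice $\tau$ satisfies $\dot M=\nu^\tau_{M(t)}$. Changing variables gives $\int_0^{M(t)}dm/\nu^\tau_m=t$, so $M=M^\tau$ and $\Phi\tau=\tau$. Conversely, $M^{\tau^*}$ is calibrated. It is therefore the only calibrated policy, and by Theorem 1(a) it is the unique optimum. This proves Theorem 2. ∎

### 4.4 Convergence of episodic memory

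Let $\nu^n_m(p)\in[\alpha,\bar\nu]$ be the rate that the matching rule of episode $n$ assigns to curve $p$ at practice $m\le L$, whether or not $m$ is reached. In this subsection, $\tau_n(p)$ is the resulting final practice and $\xi_n(p)=p_{\tau_n(p)}$. These functions are determined by the first $n-1$ tasks.

Identify a record with the set of curves that produce it. At resolution $k$, there are at most $N_k=(2^kB+2)^{2^kL+1}$ records. We have $N_{k_n}=n^{o(1)}$ and $\sum_k1/N_k<\infty$.

**Step 1: sampling error.** Fix $n$ and a record $A$ at resolution $k_n$, ending at checkpoint $m'$. The grids are nested. So for each $h<n$, the rate $\nu^h$ on $[0,m')$ is the same for all curves in $A$, and $\tau_h\ge m'$ holds either on all of $A$ or on none of it.

Let $I$ be the set of $h<n$ for which it holds. Membership of $h$ in $I$ is determined before task $h$ is drawn. The recalled set $H$ consists of those $h\in I$ whose task lay in $A$.

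Let $P_h$ be the stored final performance of episode $h$. By the Azuma–Hoeffding inequality, except with probability $4\exp(-n^{1/3}/2)$,
$$\big||H|-|I|\,Q(A)\big|\le n^{2/3},\qquad
\Big|\sum_{h\in H}P_h-\sum_{h\in I}\int_A\xi_h\,dQ\Big|\le Bn^{2/3}.\tag{10}$$
By a union bound and the Borel–Cantelli lemma, almost surely (10) holds for all records and all large $n$.

Fix a sequence of tasks with this property. From now on, expectations refer to a fresh curve. Whenever $n$ is large and $|H|\ge n^{3/4}$, we have $Q(A)>0$ and $|I|\ge n^{3/4}$, and (10) gives
$$\Big|\hat P-\frac1{|I|}\sum_{h\in I}\mathbb E[\xi_h\mid A]\Big|\le2Bn^{-1/12}.\tag{11}$$

**Step 2: limits of the forecasts.** Define the stopping times $\underline\tau=\liminf\tau_n$ and $\bar\tau=\limsup\tau_n$. Since $p$ is continuous and nondecreasing, $\liminf\xi_n=p_{\underline\tau}$ and $\limsup\xi_n=p_{\bar\tau}$.

Fix $m$, and let $A$ be the fresh curve's record at practice $m$ in episode $n$. For any fixed $j$, all but at most $j$ terms of the average in (11) lie between
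$$\mathbb E\big[\inf_{h\ge j}\xi_h\mid A\big]\quad\text{and}\quad\mathbb E\big[\sup_{h\ge j}\xi_h\mid A\big].$$
The record partitions refine as $n$ grows, and together generate $\mathcal F^0_m=\sigma(p_u:u\le m)$. Apply Lévy's upward theorem, and then let $j\to\infty$. For almost every curve, all limit points of $\hat P$, along episodes with enough matches, lie in
$$\big[\,\mathbb E[p_{\underline\tau}\mid\mathcal F^0_m],\ \mathbb E[p_{\bar\tau}\mid\mathcal F^0_m]\,\big].$$

For all but countably many $m$, we may replace $\mathcal F_m^0$ by $\mathcal F_m$. Indeed, $\mathcal F_u\subset\mathcal F^0_m\subset\mathcal F_m$ up to null sets for $u<m$, and a bounded martingale is $L^2$-continuous outside a countable set.

The current reading tends to $p_m$, and the rate is $\alpha$ when matches are too few. Hence $\limsup_n\nu^n_m\le\nu^{\bar\tau}_m$ for almost every $(p,m)$.

**Step 3: there are enough matches.** At resolution $k$, the records at practice $m$ with probability below $N_k^{-2}$ have total probability at most $1/N_k$. By Borel–Cantelli, almost every curve has $Q(A)\ge N_{k_n}^{-2}=n^{-o(1)}$ for large $n$.

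If $m<\underline\tau(p)$, then $|I|\ge n-O(1)$. So (10) gives $|H|\ge n^{3/4}$ for all large $n$, and Step 2 applies along the whole sequence. If $m\ge\underline\tau(p)$, then $\nu^{\underline\tau}_m=\alpha\le\nu^n_m$. In both cases, for almost every $(p,m)$,
$$\nu^{\underline\tau}_m\le\liminf_n\nu^n_m\le\limsup_n\nu^n_m\le\nu^{\bar\tau}_m.\tag{12}$$

**Step 4: closing the gap.** If $m<\Phi\underline\tau$, then (12) and the reverse Fatou lemma give $\limsup_n\int_0^mdu/\nu^n_u<T$. So $\tau_n>m$ eventually. Likewise, if $\Phi\bar\tau<m\le L$, Fatou's lemma gives $\tau_n<m$ eventually. Therefore
$$\Phi\underline\tau\le\underline\tau\le\bar\tau\le\Phi\bar\tau .$$
Lemma 6 now applies with $e=0$, so all four stopping times coincide. By Section 4.3, they equal $\tau^*$.

It follows from (12) that $\nu^n\to\nu^{\tau^*}$ almost everywhere. Dominated convergence in
$$J(M_n)=\mathbb E\int_0^{\tau_n}\frac{p_m-\frac12(\nu^n_m-\alpha)^2}{\nu^n_m}\,dm$$
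gives $J(M_n)\to V$. This proves Theorem 3. ∎

### 4.5 Constructing the traps

**(a)** If every stored performance is at most $y$, then $\hat P\le y$. The rate vanishes whenever $P(t)\ge y$, so $P(T)\le y$. Induction over episodes gives the first claim.

For a single concave curve, $J$ is strictly concave, so the optimum is unique. Let $y^*$ be its final performance. On $[0,y^*)$, the inverse of $p$ has a nondecreasing right derivative $f$. With the constant forecast $y\le y^*$, rule (1) reaches performance $y$ at time
$$\int_0^y\frac{f(z)\,dz}{\sqrt{2(y-z)}}=\sqrt{\frac y2}\int_0^1\frac{f(yu)\,du}{\sqrt{1-u}} .$$
This time is nondecreasing in $y$. By Theorem 1(a), it is at most $T$ when $y=y^*$. Thus every forecast $y<y^*$ is met by the deadline, after which learning stops. The resulting policy is calibrated and differs from the optimum.

**(b)** Choose $a>\alpha T+T^2/2$ so large that $T\sqrt{\alpha^2+2a}\le a$. For $r>a$, let $b=\alpha T+r$ and define
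$$p'_m=1+\kappa(m-a)^+\quad(m\le b),\qquad p'_m=p'_b\,e^{b-m}\quad(m>b).$$
This curve is bounded and Lipschitz, with curvature at most $\kappa$. It is realized by gradient flow on one weight: set $w(m)=\int_0^m\sqrt{p'}$ and $P(w(m))=p_m$. Then $P'=\sqrt{p'}=dw/dm$, and $P''=p''/(2p')$ is bounded.

The schedule $\mu=T-t$ stays in $[0,a]$, where $p_m=m$. It has $P(T)-P(t)=\alpha\mu+\mu^2/2$, so it is calibrated.

The memory learner also stays in $[0,a]$, by induction. If all stored performances are at most $a$, its rate is at most $\sqrt{\alpha^2+2a}$, and hence $P(T)=M(T)\le a$. Both agents therefore earn at most $aT$.

On the other hand, $p_m\ge\kappa m^2/2-\kappa am$ on $[0,b]$. Since $p$ is nondecreasing, the policy $M(t)=\alpha t+r\sin(\pi t/2T)$ earns at least
$$\frac{r^2T}4\Big(\kappa-\frac{\pi^2}{4T^2}\Big)-\kappa arT .$$
This tends to infinity with $r$.

**(c)** Let feedback begin at practice $a>\alpha T+T^2/2$. Take $p_m=\min(m,b)/q$ with probability $q$, and $p\equiv0$ otherwise. Choose $b$ beyond the reach of the two policies below.

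The schedule $\mu=T-t$ receives no feedback, and the mean curve has slope one. As in (b), it is calibrated and earns at most $aT$.

A competitor uses $\mu=2a/T$ until time $T/2$, by which point it knows the task. It then uses $\mu=T/(4q)$ on the improving task and $\mu=0$ on the other. It earns at least $T^3/(64q)-a^2/T$, which tends to infinity as $q\to0$. This proves Theorem 4. ∎

### 4.6 Optimism and the explicit schedule

We return to general $\beta$.

**Proof of Corollary 5.** Put $a=\sqrt{\varepsilon/\beta}$, and write $J_a$ and $V_a$ for the problem with passive rate $a$. Every recalled final performance is at least the current reading. The biased learner therefore has exactly the same practice paths as the memory learner with passive rate $a$. Theorem 3 gives $J_a(M_n)\to V_a$.

If $M$ is a policy with passive rate zero, then $M(t)+at$ is a policy with passive rate $a$. It has the same effort and no lower performance, so $V_a\ge V_0$. Finally, expanding the cost gives
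$$J_0(M_n)=J_a(M_n)-2a\beta\,\mathbb EM_n(T)+\beta a^2T .$$
Since $M_n(T)\le T\sqrt{(B+\varepsilon)/\beta}$, the claim follows. ∎

**Verification of (5).** Let $\nu$ be the rate in (5), and let $m_T<\theta T$ be the practice it reaches if progress never stops. It satisfies $d\nu/dt=\frac\lambda2(\nu^2-\theta^2)$ and $\nu(T)=\alpha$. Thus $x=\beta(\nu^2-\alpha^2)$ obeys $dx/dm=\lambda x-G$ with $x(m_T)=0$. It follows that
$$x(m)=G\int_m^{m_T}e^{-\lambda(u-m)}\,du=\mathbb E\big[P(T)-p_m\mid Z>m\big].$$
After $Z$, both the effort and the remaining improvement are zero. The policy is calibrated, and Theorem 2 with $\kappa=0$ shows that it is optimal. ∎

## References

Bandura, A. (1986). *Social Foundations of Thought and Action*. Prentice-Hall.

Bénabou, R. and Tirole, J. (2002). Self-confidence and personal motivation. *Quarterly Journal of Economics* 117, 871–915.

Bordelon, B. and Mori, F. (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

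Borkar, V. and Varaiya, P. (1979). Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control* 24, 953–957.

Carrasco-Davis, R., Masís, J. and Saxe, A. M. (2024). Meta-learning strategies through value maximization in neural networks. arXiv:2310.19919.

Fudenberg, D. and Levine, D. K. (1993). Self-confirming equilibrium. *Econometrica* 61, 523–545.

Grossman, G. M. and Shapiro, C. (1986). Optimal dynamic R&D programs. *RAND Journal of Economics* 17, 581–593.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Howard, R. A. (1960). *Dynamic Programming and Markov Processes*. MIT Press.

Kaji, T., Kandori, M. and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026.

Kumar, P. R. and Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control* 27, 137–146.

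Mignacco, F. and Mori, F. (2025). A statistical physics framework for optimal learning. arXiv:2507.07907.

Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58, 1255–1277.

Moscarini, G. and Smith, L. (2001). The optimal level of experimentation. *Econometrica* 69, 1629–1644.

Njaradi, V., Carrasco-Davis, R., Latham, P. and Saxe, A. (2026). Optimal learning rate schedule for balancing effort and performance. arXiv:2601.07830.

Tsitsiklis, J. N. (2002). On the convergence of optimistic policy iteration. *Journal of Machine Learning Research* 3, 59–72.

Urgun, C. and Yariv, L. (2024). Contiguous search: Exploration and ambition on uncharted terrain. Working paper, Princeton University.
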